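# The Regret of Stable Online Algorithms for Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax expected regret of online convex optimization when the losses are Lipschitz, come from a $\phi$-mixing process, and are strongly convex only in expectation under the stationary distribution. With $n$ rounds, dimension $d$ and mixing time $\tau\le n$, it is of order $\log n+\sqrt\tau\log(1+\min\{d,n/\tau\})$. Dependence multiplies the optimal excess risk by $\tau$, but it enters the regret only through $\sqrt\tau$, and in fixed dimension only additively. We also determine the trade-off between regret and stability. If the $t$th step may have length at most $s/t$, where $s$ exceeds a universal constant, then $\sqrt\tau$ is replaced by $\sqrt\tau+\tau/s$. The upper and lower bounds match up to universal constants, and the lower bounds hold for finite-state Markov chains. An algorithm that does not know $\tau$ attains the unconstrained rate up to factors logarithmic in $\tau$.

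## 1 Introduction

Agarwal and Duchi [1] showed that an online algorithm generalizes on mixing data if it has small regret and its iterates move slowly. Their fast rate [1, Theorem 4] requires strong convexity only of the stationary risk $f$, so individual losses may have no curvature. Roughly, it bounds the excess risk by
$$\frac{\mathfrak R_n}{n}+\frac{\tau}{n}\sum_{t=1}^n\kappa(t),$$
where $\mathfrak R_n$ is the regret, $\kappa(t)$ bounds the length of the $t$th step, and $\tau$ is the mixing time. To supply the inputs $\mathfrak R_n$ and $\kappa$, they assume more: either every loss is strongly convex, or the losses come from linear prediction. In both cases logarithmic regret is possible on arbitrary sequences. We ask which combinations of regret and stability are attainable under the hypotheses of the theorem itself.

Two extreme cases are understood. For independent data the optimal expected regret is of order $\log n$, and steps of length $O(1/t)$ attain it [7, 8]. For arbitrary convex losses it is of order $\sqrt n$. In between, the usual analysis of gradient descent along a mixing process, in the manner of [1, 4], gives regret of order $\tau\log n$. We know of no better upper bound, and of no lower bound other than the one for independent data.

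Work on optimization with dependent data has concentrated on the risk, where a factor $\tau$ is unavoidable in general; see Nagaraj et al. [12] and Sarkar et al. [14]. Fort et al. [5] move this factor into lower-order terms for smooth problems whose conditional gradients vanish at the optimum. Lower bounds on risk do not determine the regret, because an algorithm can profit from dependence [1, Example 1]. Logarithmic regret is known when the conditional expected loss of every round is strongly convex [13], and for smooth losses presented in random order [6, 15]. A mixing process satisfies neither condition, since it can withhold all curvature for $\tau$ rounds. A square-root dependence on a corruption budget is known for the experts problem [9], and Simchowitz [16] proves a trade-off between regret and movement for adversarial losses.

We show that the minimax expected regret among algorithms with $\kappa(t)\le sG/(\lambda t)$ is, up to universal constants,
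$$\frac{G^2}{\lambda}\left[\log(1+n)+\Big(\sqrt\tau+\frac{\tau}{s}\Big)\log\Big(1+\min\Big\{d,\frac n\tau\Big\}\Big)\right].\tag{1}$$
Here $G$ is the Lipschitz constant and $\lambda$ is the modulus of strong convexity of $f$. The formula holds for all $d$, all $n\ge\tau$, and all $s$ between a universal constant and $\infty$.

In fixed dimension, then, the coefficient of $\log n$ does not involve the mixing time. In high dimension the optimal regret is of order $\sqrt\tau\log n$. The stability level $\kappa(t)=G/(\lambda t)$ used in [1, Corollary 5] there forces regret of order at least $\tau\log n$, and optimal regret requires steps longer by a factor of order $\sqrt\tau$.

Our upper bound uses the look-ahead argument of [1, 4] to locate the optimum, and runs a faster learner around that location on doubling epochs, as in [8]. Later it switches to a regularizer built from the past losses. This relies on showing that their sum is strongly convex above a small length scale, a nonsmooth counterpart of the Hessian concentration in [6]. The main ingredient of the lower bound is a random penalty with many scales. It makes $f$ strongly convex, reveals the optimum slowly, and gives the algorithm nothing to profit from.

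## 2 Setup, Assumptions, and Notation

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with the Euclidean norm. In round $t$ the algorithm plays $w(t)\in\mathcal W$, possibly using independent randomness. It then observes a sample $x_t$, and with it the whole function $F_t=F(\cdot\,;x_t)$. Let $\mathcal F_t=\sigma(x_1,\dots,x_t)$, with $\mathcal F_0$ trivial. Let $\Pi$ be the stationary distribution and $f(w)=\mathbb E_\Pi F(w;x)$.

**Assumption A (Lipschitz losses).** Each $F(\cdot\,;x)$ is convex and $G$-Lipschitz on $\mathcal W$.

**Assumption B (Strong convexity).** The function $f$ is $\lambda$-strongly convex on $\mathcal W$. We denote its minimizer by $w^*$.

We measure dependence by the weak mixing coefficients of [1], which involve one future sample at a time:
$$\phi(k)=\sup_{t\ge0}\ \operatorname{ess\,sup}\ 2\,d_{\rm TV}\big(\mathbb P(x_{t+k}\in\cdot\mid\mathcal F_t),\Pi\big).$$
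They are non-increasing in $k$, by convexity of total variation.

**Assumption C (Mixing).** We have $1+\sum_{k=1}^n\phi(k)\le\tau\le n$.

The process need not be stationary. For i.i.d. data we may take $\tau=1$. For a uniformly ergodic Markov chain the sum is at most a constant times the usual mixing time. We use mixing only through the following consequence of the definition. If $H$ is a function of $x$, chosen $\mathcal F_t$-measurably, with values in an interval of length $b$, then
$$\big|\mathbb E[H(x_{t+k})\mid\mathcal F_t]-\mathbb E_\Pi H\big|\le b\,\phi(k)/2.\tag{2}$$

**Definition 1.** For $s\in(0,\infty]$, an algorithm is *$s$-stable* if its iterates always satisfy $\|w(t+1)-w(t)\|\le sG/(\lambda t)$.

The regret against $y\in\mathcal W$ is
$$\mathfrak R_n(y)=\sum_{t=1}^n\big[F_t(w(t))-F_t(y)\big],$$
and the *expected regret* is $\sup_y\mathbb E\,\mathfrak R_n(y)$. The proof of [1, Theorem 4] uses only $\mathfrak R_n(w^*)$. We also bound the larger quantity $\mathbb E\max_y\mathfrak R_n(y)$ when $n$ is large enough.

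We write $\lesssim$ for inequality up to a universal constant, and set
$$\Lambda=\log\big(1+\min\{d,n/\tau\}\big),\qquad \mathfrak B=\log(1+n)+(\sqrt\tau+\tau/s)\Lambda,\qquad L_t=\sum_{i<t}F_i.$$

In proving upper bounds we take $G=\lambda=1$, which amounts to replacing $F(w;x)$ by $(\lambda/G^2)F(Gw/\lambda;x)$. We extend each loss to a convex $1$-Lipschitz function on $\mathbb R^d$ by $w\mapsto\min_{v\in\mathcal W}\{F(v;x)+\|w-v\|\}$. All subgradients then have norm at most $1$. Strong monotonicity of $\partial f$ on $\mathcal W$ shows that $\mathcal W$ has diameter at most $2$.

## 3 Regret bounds for stable algorithms

The main result of this section is Theorem 1, the upper bound in (1). We first describe the idea. After $T$ rounds we know $w^*$ to accuracy $\sqrt{\tau/T}$. A worst-case learner working at that radius has regret $\sqrt{\tau/T}\cdot\sqrt T=\sqrt\tau$ over the next $T$ rounds, however dependent they are. Once $T/\tau$ exceeds a power of $d$, the function $L_T$ is curved enough to serve as a regularizer. From then on, the cost of dependence decays geometrically from one epoch to the next.

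We locate $w^*$ with an auxiliary sequence, using the step sizes of [10]. Fix $u(1)\in\mathcal W$ and let
$$u(t+1)=\operatorname{Proj}_{\mathcal W}\Big(u(t)-\frac{2}{t+1}\,g_t\Big),\qquad g_t\in\partial F_t(u(t)).$$

**Lemma 1.** *For $t\le n$, we have $\mathbb E\|u(t)-w^*\|^2\le32\tau/t$.*

*Proof.* Let $m=\lceil t/2\rceil$, and telescope $f-F_t$ along the points $w^*,u(m),u(m+1),\dots,u(t)$. The point $u(i)$ is $\mathcal F_{i-1}$-measurable and $\|u(i)-u(i-1)\|\le2/i$. By (2) and the bound $\phi(k)\le(\tau-1)/k$,
$$\mathbb E\big[(f-F_t)(u(t))-(f-F_t)(w^*)\big]\le2\phi(t-m+1)+\sum_{i=m+1}^t\frac2i\,\phi(t-i+1)\le\frac{8(\tau-1)}t.\tag{3}$$
Put $A_t=\mathbb E\|u(t)-w^*\|^2$. The usual one-step inequality and $f(w)-f(w^*)\ge\frac12\|w-w^*\|^2$ give
$$A_{t+1}\le A_t-\frac4{t+1}\Big(\frac{A_t}2-\frac{8(\tau-1)}t\Big)+\frac4{(t+1)^2}.$$
Hence $t(t+1)A_{t+1}\le(t-1)tA_t+32\tau$. Summing proves the claim for $t\ge2$, and $A_1\le4$. ∎

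The function $L_T$ may be piecewise linear, so we measure its curvature at positive length scales. Define
$$\Delta_T(w,v)=L_T(w)+L_T(v)-2L_T\Big(\frac{w+v}2\Big)\ge0$$
and
$$\rho_T=\sup\Big\{\|w-v\|:\ w,v\in\mathcal W,\ \Delta_T(w,v)<\frac{T}{768}\|w-v\|^2\Big\},$$
with $\sup\emptyset=0$. The next lemma, proved in Appendix A, shows that $\rho_T$ eventually falls well below the statistical accuracy $\sqrt{\tau/T}$.

**Lemma 2.** *For $2\tau\le T\le n$, we have $T\,\mathbb E\rho_T^2\lesssim\tau\,(\tau d^3/T)^{2/3}$.*

To convert this into exact strong convexity, we take the supremum of the tangent paraboloids of $L_T$:
$$E_{T,M}(w)=\sup_{v\in\mathcal W,\ g\in\partial L_T(v)}\Big\{L_T(v)+\langle g,w-v\rangle+\frac M2\|w-v\|^2\Big\}.$$

**Lemma 3.** *Let $T\le n$ and $0<M\le T/384$.*

*(a) The function $E_{T,M}$ is continuous and $M$-strongly convex, and $L_T\le E_{T,M}\le L_T+M\rho_T^2/2$ on $\mathcal W$.*

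*(b) There is a random variable $\xi_T\ge0$ with $\mathbb E\xi_T^2\lesssim\tau/T$ such that every $w\in\mathcal W$ with $L_T(w)\le L_T(w^*)+T\rho_T^2/768$ satisfies $\|w-w^*\|\le2\rho_T+\xi_T$.*

*Proof.* Let $g\in\partial L_T(v)$. The subgradient inequality at the midpoint of $w$ and $v$, followed by the definition of $\rho_T$, gives
$$L_T(w)-L_T(v)-\langle g,w-v\rangle\ \ge\ \Delta_T(w,v)\ \ge\ \frac M2\big(\|w-v\|^2-\rho_T^2\big).\tag{4}$$
This proves the upper bound in (a), and taking $v=w$ proves the lower bound. The paraboloids are $M$-strongly convex and uniformly Lipschitz on $\mathcal W$, so their supremum is too.

For (b), subdifferentiation commutes with expectation for finite convex functions [2]. Optimality of $w^*$ therefore gives a measurable selection $g(x)\in\partial F(w^*;x)$ whose $\Pi$-mean $\bar g$ satisfies $\langle\bar g,w-w^*\rangle\ge0$ on $\mathcal W$. By (2),
$$\mathbb E\langle g(x_i)-\bar g,\ g(x_k)-\bar g\rangle\le2\phi(k-i)\qquad\text{for } i<k.$$
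Thus $\Xi=\sum_{i<T}(g(x_i)-\bar g)$ has $\mathbb E\|\Xi\|^2\le4T\tau$. Set $\xi_T=768\|\Xi\|/T$. Apply (4) with $v=w^*$, $g=\sum_{i<T}g(x_i)$ and $M=T/384$. For $r=\|w-w^*\|$ we obtain $r^2\le2\rho_T^2+\xi_Tr$, which gives the claim. ∎

We can now describe the algorithm. From here on, sums over $T$ run over the powers of two not exceeding $n$. Epoch $T$ consists of the rounds $T\le t<T^+$, where $T^+=\min\{2T,n+1\}$. At its start we choose a number $\sigma_T>0$ and a continuous regularizer $\psi_T$ that is strongly convex with modulus $M_T=T/\sigma_T$. During the epoch, the *target* is
$$\tilde w(t)=\operatorname*{argmin}_{\mathcal W}\ \{\psi_T+L_t-L_T\}.$$
The algorithm starts at $w(1)=\tilde w(1)$. It obtains $w(t+1)$ by moving from $w(t)$ straight toward $\tilde w(t+1)$, stopping on arrival or after distance $s/t$. It is therefore $s$-stable. Write $a_T=\operatorname{argmin}_{\mathcal W}\psi_T$.

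**Proposition 1.** *Suppose $s\ge8$ and $\sigma_T\le s/16$ for all $T$. For every sequence of losses and all points $y_T\in\mathcal W$,*
$$\sum_{t=1}^nF_t(w(t))\le\sum_T\Big[\sigma_T+\psi_T(y_T)-\min\psi_T+(L_{T^+}-L_T)(y_T)\Big]+\sum_{T\le n/2}\frac{M_T}2\|y_T-a_{2T}\|^2.$$

*Proof.* Fix an epoch. Let $\Phi_t=\psi_T+L_t-L_T$ for $T\le t\le T^+$, and let $b_T$ minimize $\Phi_{T^+}$. Adding a convex $1$-Lipschitz function to an $M_T$-strongly convex one moves the minimizer by at most $1/M_T$. Hence
$$\min\Phi_{t+1}\ge\min\Phi_t+F_t(\tilde w(t))-1/M_T.$$
Summing over the epoch and using the strong convexity of $\Phi_{T^+}$, we get
$$\sum_{T\le t<T^+}F_t(\tilde w(t))\le\sigma_T+\Phi_{T^+}(y_T)-\min\psi_T-\frac{M_T}2\|y_T-b_T\|^2.\tag{5}$$

It remains to bound the sum of the distances $e_t=\|w(t)-\tilde w(t)\|$. They satisfy $e_1=0$ and
$$e_{t+1}\le\big(e_t+\|\tilde w(t+1)-\tilde w(t)\|-s/t\big)_+.$$
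Within epoch $T$ the target moves at most $s/(16T)$ per round. On entering the epoch it moves at most $D_T+s/(8T)$, where $D_T=\|a_T-b_{T/2}\|\le2$. So if $e_{T-1}=0$, then throughout the epoch
$$e_{T+k}\le\Big(D_T-\frac{(k+1)s}{4T}\Big)_+.$$
Since $s\ge8$, this vanishes at $k=T-1$. By induction the bound holds in every epoch $T\ge2$.

The distances in epoch $2T$ therefore sum to at most
$$\frac{4T}{s}D_{2T}^2\le\frac{M_T}4\|a_{2T}-b_T\|^2\le\frac{M_T}2\|y_T-b_T\|^2+\frac{M_T}2\|y_T-a_{2T}\|^2.$$
Add these bounds to (5) and use $F_t(w(t))\le F_t(\tilde w(t))+e_t$. ∎

Let $T_0$ be the least power of two that is at least $2\tau d^3$. We choose
$$q_T=\begin{cases}\min\{T,\tau\},&T<T_0,\\ \tau\sqrt{T_0/T},&T\ge T_0,\end{cases}\qquad \psi_T=\begin{cases}\frac{M_T}2\|\cdot-u(T)\|^2,&T<T_0,\\ E_{T,M_T},&T\ge T_0,\end{cases}$$
and $\sigma_T=\min\{s/16,\ 384+\sqrt{q_T}\}$. If $s\ge s_0:=6144$, then $\sigma_T\ge384$, so Lemma 3 applies. We have not tried to optimize constants.

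**Theorem 1.** *Let Assumptions A–C hold and let $s\in[s_0,\infty]$. The algorithm above is $s$-stable and satisfies*
$$\sup_{y\in\mathcal W}\mathbb E\,\mathfrak R_n(y)\lesssim\frac{G^2}\lambda\,\mathfrak B.$$
*If $n\ge4\tau d^3$, the same bound holds for $\mathbb E\max_y\mathfrak R_n(y)$.*

*Proof.* There are $O(\Lambda)$ epochs with $\tau<T<T_0$. On either side of this range $q_T$ decays geometrically from at most $\tau$. Since $\Lambda\ge\log2$,
$$\sum_T\Big(\sigma_T+\frac{q_T}{\sigma_T}\Big)\lesssim\sum_T\Big(1+\sqrt{q_T}+\frac{q_T}s\Big)\lesssim\mathfrak B.\tag{6}$$

Suppose first that $n<T_0$. By (2),
$$\mathbb E\big[L_{n+1}(y)-L_{n+1}(w^*)\big]\ge\frac n2\|y-w^*\|^2-\tau\|y-w^*\|.$$
A comparator farther than $2\tau/n$ from $w^*$ can thus be replaced by $w^*$. So we may assume
$$\|y-w^*\|^2\le4\tau^2/n^2\le4\tau/n.\tag{7}$$
Apply Proposition 1 with every $y_T=y$. Since $a_T=u(T)$, we obtain
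$$\mathfrak R_n(y)\le\sum_T\Big[\sigma_T+\frac{M_T}2\|y-u(T)\|^2\Big]+\sum_{T\le n/2}\frac{M_T}2\|y-u(2T)\|^2.$$
By Lemma 1, (7) and the bound on the diameter, each squared distance has expectation $O(q_T/T)$. The claim follows from (6).

Now suppose $n\ge T_0$, which holds whenever $n\ge4\tau d^3$. Take $y_T=a_{T_0}$ for $T<T_0$, and $y_T=a_{2T}$ for $T_0\le T\le n/2$. In the last epoch let $y_T$ minimize $L_{n+1}$.

The comparator losses of the epochs before $T_0$ sum to $L_{T_0}(a_{T_0})\le\min\psi_{T_0}$. For $T\ge T_0$, Lemma 3(a) gives
$$\psi_T(y_T)+(L_{T^+}-L_T)(y_T)\le L_{T^+}(y_T)+M_T\rho_T^2/2.$$
Moreover $L_{T^+}(y_T)\le\min\psi_{2T}$, except in the last epoch, where it equals $\min L_{n+1}$. The minima telescope, leaving
$$\max_y\mathfrak R_n(y)\le\sum_T\sigma_T+\sum_{T<T_0}\frac{M_T}2\Big(\|a_{T_0}-a_T\|^2+\|a_{T_0}-a_{2T}\|^2\Big)+\sum_{T\ge T_0}\frac{M_T}2\rho_T^2.$$

Lemma 2 gives $\mathbb E\rho_T^2\lesssim q_T/T$ for $T\ge T_0$. Since $L_{T_0}(a_{T_0})\le\psi_{T_0}(w^*)$, Lemma 3(a) shows that $a_{T_0}$ satisfies the hypothesis of Lemma 3(b). Hence $\mathbb E\|a_{T_0}-w^*\|^2\lesssim\tau/T_0$. Together with Lemma 1 and the bound on the diameter, this shows that each squared distance above has expectation $O(q_T/T)$. Again (6) completes the proof. ∎

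## 4 Lower bounds

We now show that every term of Theorem 1 is needed.

**Theorem 2.** *Let $G,\lambda>0$, $d\ge1$, $n\ge\tau\ge1$ and $s\in[1,\infty]$. There is a cube $\mathcal W\subset\mathbb R^d$ with the following property. For every $s$-stable algorithm, possibly randomized, there is an instance satisfying Assumptions A–C, driven by a stationary finite-state Markov chain, on which*
$$\mathbb E\,\mathfrak R_n(w^*)\gtrsim\frac{G^2}\lambda\,\mathfrak B.$$

Theorems 1 and 2 together prove (1). Before giving the proof, we record the high-dimensional case, in which $\Lambda$ is of order $\log(1+n)$.

**Corollary 1.** *Let $d\ge n\ge\tau^2$. The minimax expected regret over all algorithms is of order $(G^2/\lambda)\sqrt\tau\log(1+n)$. It is attained with $s=s_0\sqrt\tau$, and attaining it requires $s\gtrsim\sqrt\tau$. Every algorithm with $\kappa(t)\le G/(\lambda t)$ has worst-case expected regret $\gtrsim(G^2/\lambda)\,\tau\log(1+n)$.*

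The hard loss has two parts. One is an i.i.d. quadratic whose curvature is only of order $1/\sqrt\tau$. The other is a nonnegative penalty that vanishes at the optimum and is redrawn about once every $\tau$ rounds. The penalty supplies the curvature required by Assumption B, but reveals the optimum no faster than the quadratic does.

We use the inner product $\langle w,v\rangle=\frac1d\sum_iw_iv_i$, a rescaling of the standard one, and take $\mathcal W=[0,1]^d$. Let $r_j=2^{-j}$ and $J=\max\{1,\lfloor\log_{64}d\rfloor\}$. For $\theta\in\mathcal W$ and $j<J$, let $\theta^j$ be $\theta$ with each coordinate rounded down to a multiple of $r_j$. Let $\theta^J=\theta$.

A *mask* is a random tuple $V=(V_1,\dots,V_J)$ of subsets of $\{1,\dots,d\}$ in which the events $\{i\in V_j\}$ are independent and have probability $r_j^2$. We write $w_{V_j}$ for $w$ with the coordinates outside $V_j$ set to zero. The following lemma is proved in Appendix A.

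**Lemma 4.** *There is a function $h(w;\theta,V)$ with the following properties.*

1. *It is determined by $w$, $V$ and the vectors $(\theta^j)_{V_j}$, $j\le J$.*
2. *It is nonnegative, convex and $1$-Lipschitz in $w\in\mathcal W$, and it vanishes at $w=\theta$.*
3. *The mean $\bar h(w)=\mathbb E_Vh(w;\theta,V)$ is $\lambda_0$-strongly convex on $\mathcal W$, where $\lambda_0=1/(2\cdot24^3)$.*

Draw a mask $V(1)$. In each later round, redraw it with probability $\gamma=2/(\tau+1)$ and otherwise keep it, as in the chain of [1, Example 1]. Independently, let $z(t)\in\{-1,1\}^d$ be i.i.d., with independent coordinates of mean $\mu\theta_i$, where $\mu=1/(2\sqrt\tau)$. The sample $x_t$ consists of $z(t)$, $V(t)$ and the vectors $(\theta^j)_{V_j(t)}$. The loss is
$$F(w;x_t)=h(w;\theta,V(t))+\frac\mu2\|w\|^2-\langle z(t),w\rangle.$$

Assumptions A and B hold with $G=3$, $\lambda=\lambda_0$ and $w^*=\theta$. Since $\phi(k)\le2(1-\gamma)^k$, we have $1+\sum_k\phi(k)\le2/\gamma-1=\tau$. Given $\theta$, the vector $z(t)$ is independent of $w(t)$, so
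$$\mathbb E\,\mathfrak R_n(\theta)=\sum_{t=1}^n\Big[\frac\mu2\,\mathbb E\|w(t)-\theta\|^2+\mathbb E\,h(w(t);\theta,V(t))\Big].\tag{8}$$
Every term is nonnegative. From now on $\theta$ is uniform on $\mathcal W$.

**Lemma 5.** *For every algorithm and every $t\le\tau4^{J-1}$,*
$$\mathbb E\|w(t)-\theta\|^2\ge2^{-10}\min\{1,\tau/t\}.$$
*If the samples consist of $z(t)$ alone, this holds for all $t$.*

*Proof.* Let $j\ge0$ be least with $t\le\tau4^j$. Then $j<J$ and $r_j^2\ge\frac14\min\{1,\tau/t\}$. Fix a coordinate $i$. Let $\mathcal E$ be the event that no mask drawn by time $t$ contains $i$ at a level above $j$. A single mask does so with probability at most $p=4^{-j}/3$. The expected number of masks drawn is at most $1+\gamma t\le1/p$. Jensen's inequality gives
$$\mathbb P(\mathcal E)\ge(1-p)^{1/p}\ge1/4.$$

Condition on a sequence of masks in $\mathcal E$ and on the algorithm's randomness. Condition also on the other coordinates of $\theta$ and of the vectors $z(\cdot)$, and on all binary digits of $\theta_i$ except digit $j+1$. Then $\theta_i$ is uniform on two values at distance $r_j/2$, and the only information about it is in $z_i(1),\dots,z_i(t-1)$.

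The Kullback–Leibler divergence between the two laws of one such observation is at most their $\chi^2$-divergence, which is at most
$$\frac43\Big(\frac{\mu r_j}2\Big)^2=\frac{r_j^2}{12\tau}.$$
The total divergence is thus at most $1/12$. By Pinsker's inequality, every test between the two values errs with probability at least $3/8$. Therefore
$$\mathbb E\,(w_i(t)-\theta_i)^2\ge\frac14\cdot\frac38\cdot\frac{r_j^2}{16}\ge2^{-8}r_j^2.$$
Average over $i$. Without masks, neither $\mathcal E$ nor the condition $j<J$ is needed. ∎

*Proof of Theorem 2.* By rescaling we may take $G=3$ and $\lambda=\lambda_0$. The steps then have length at most $s'/t$, where $s'=3s/\lambda_0$. It suffices to bound the regret on average over $\theta$.

Let $I$ be the set of integers in $[\tau/2,\ \min\{n,\tau4^{J-1}\}]$. Then $\sum_{t\in I}1/t\gtrsim\Lambda$. By Lemma 5,
$$\mathbb E\|w(t')-\theta\|^2\ge2^{-11}\tau/t\qquad\text{for } t\in I \text{ and } t'\le t.\tag{9}$$
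The first terms in (8) therefore sum to at least a constant times $\sqrt\tau\,\Lambda$.

For the stability term, put $c_0=2^{-12}\lambda_0$ and $k=\lfloor c_0\tau/(4s')\rfloor$. If $k=0$, then $\tau/s\lesssim1$ and the previous bound suffices. Otherwise let $t\in I$. Then $k\le t/2$, so
$$\|w(t)-w(t-k)\|\le2ks'/t\le c_0\tau/(2t).$$
Lemma 4 and (9) give $\mathbb E\,\bar h(w(t-k))\ge c_0\tau/t$.

Let $B$ be the event that the mask is redrawn in one of the rounds $t-k+1,\dots,t$. It has probability at least $k/(2\tau)$ and is independent of $(\theta,w(t-k))$. Given $B$, the mask $V(t)$ is a fresh draw, independent of that pair. Since $h$ is nonnegative and $1$-Lipschitz,
$$\mathbb E\,h(w(t);\theta,V(t))\ge\mathbb P(B)\Big(\mathbb E\,\bar h(w(t-k))-\frac{c_0\tau}{2t}\Big)\ge\frac{c_0k}{4t}\gtrsim\frac{\tau}{st}.$$
Summing over $I$ gives a constant times $(\tau/s)\Lambda$.

Finally, drop the masks and the penalty and take $\mu=1/2$. This i.i.d. instance also satisfies the assumptions. Equation (8) and Lemma 5 with $\tau=1$ give regret $\gtrsim\log(1+n)$, which is the lower bound of Hazan and Kale [8]. The worse of the two instances proves the theorem. ∎

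On the first instance, (9) also shows that every algorithm has $\sum_t\mathbb E[f(w(t))-f(w^*)]\gtrsim\tau\Lambda$. In the regime of Corollary 1, the regret of an optimal algorithm thus understates its cumulative excess risk by a factor of order at least $\sqrt\tau$.

The next result shows that Theorem 1 needs some lower limit on $s$.

**Proposition 2.** *There are universal constants $s_1,c,C>0$ such that, for $d=1$ and $s\le s_1$, every $s$-stable algorithm has worst-case expected regret at least $(G^2/\lambda)\,\tau\,(c\log(n/\tau)-C)$.*

*Proof.* Take $h=0$ and $\mu=1/2$, and let $z(t)$ itself be redrawn only with probability $\gamma$. Reveal the times of the redraws to the algorithm. In the proof of Lemma 5 the expected number of draws is at most $3\cdot4^j$, and each contributes at most $r_j^2/12$ to the divergence. The total is at most $1/4$, so the same argument gives $\mathbb E[f(w(t))-f(\theta)]\gtrsim\tau/t$ for all $t\ge\tau$.

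Now apply the telescoping in (3) to the iterates $w(i)$. It shows that the expected regret of round $t$ falls short of this excess risk by at most a constant times $\phi(\lfloor t/2\rfloor+1)+s\tau/t$. Take $s_1$ small and sum over $t\ge\tau$. The earlier rounds contribute at least $-3\tau$. ∎

## 5 Unknown mixing time

The algorithm of Section 3 uses $\tau$. Agarwal and Duchi ask whether adapting to the dependence can lead to stronger regret bounds. In the present setting it can, because $\rho_T$ is observable.

**Theorem 3.** *There is an algorithm that uses only $\mathcal W$, $G$ and $\lambda$ and that satisfies, under Assumptions A–C,*
$$\sup_{y\in\mathcal W}\mathbb E\,\mathfrak R_n(y)\lesssim\frac{G^2}\lambda\Big[\log(1+n)+\sqrt{\tau\log(1+\tau)}\,\log\big(1+\min\{\tau d,n\}\big)\Big].$$

We use two known results. Let $\omega(r)=(1+r)\sqrt{\log(2+r)}$. For at most $T$ linear losses with gradients of norm at most $1$, the known-horizon algorithm of McMahan and Orabona [11] has regret $O(\sqrt T\,\omega(\|y\|))$ against every $y\in\mathbb R^d$. The reduction of Cutkosky and Orabona [3] confines the iterates to a closed convex set, at the price of a factor $2$ in the regret against points of that set. After scaling by $1/\sqrt T$ and translating, we obtain for each $u\in\mathcal W$ an algorithm on $\mathcal W$ whose regret against every $y\in\mathcal W$, over at most $T$ convex $1$-Lipschitz losses, is
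$$O\big(\omega(\sqrt T\,\|y-u\|)\big).\tag{10}$$

*Proof of Theorem 3.* Call epoch $T$ *curved* if $\rho_T^2\le1/T$, and *flat* otherwise. In a curved epoch, play the targets of Section 3 with $\psi_T=E_{T,T/384}$. By (5) and Lemma 3(a), the loss in that epoch is at most $\min L_{T^+}-\min L_T+385$. In a flat epoch, run the algorithm (10) centered at $u(T)$.

Fix a comparator $y$, which we may again assume satisfies (7). For a flat epoch $T$, let $y_T$ minimize $L_{T'}$, where $T'$ is the next curved epoch. If there is none, let $y_T=y$. Over a maximal run of flat epochs starting at $T_1$, these comparators lose at most $\min L_{T'}-\min L_{T_1}$. For a final run they lose at most $L_{n+1}(y)-\min L_{T_1}$. The minima telescope, so
$$\mathfrak R_n(y)\lesssim\log(1+n)+\sum_{T\text{ flat}}\omega\big(\sqrt T\,\|y_T-u(T)\|\big).$$

By Lemma 3(b), the argument of $\omega$ is at most
$$Z_T=\sqrt T\,\|u(T)-w^*\|+\sqrt T\,\|y-w^*\|+\sum_{T'>T}\sqrt{T/T'}\,\big(2+\sqrt{T'}\,\xi_{T'}\big),$$
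where the sum is over all later epochs. Lemmas 1 and 3 and Minkowski's inequality give $\mathbb EZ_T^2\lesssim\tau$. Hölder's inequality with exponents $4,2,4$, and the concavity of $\log^2$ on $[e,\infty)$, then give
$$\mathbb E\big[\mathbf 1\{T\text{ flat}\}\,\omega(Z_T)\big]\lesssim\mathbb P(T\text{ flat})^{1/4}\sqrt{\tau\log(1+\tau)}.$$
For $T\ge2\tau^3d^3$, Lemma 2 and Markov's inequality give $\mathbb P(T\text{ flat})\lesssim(\tau^3d^3/T)^{2/3}$. Hence $\sum_T\mathbb P(T\text{ flat})^{1/4}\lesssim\log(1+\min\{\tau d,n\})$, which completes the proof. ∎

## 6 Conclusions

We have determined, up to universal constants, the expected regret attainable on mixing data when only the stationary risk is strongly convex, both with and without a stability constraint. Dependence costs much less in regret than in risk. In high dimension, realizing this saving requires steps about $\sqrt\tau$ times longer than those used for independent data.

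Three questions remain. First, our bound against the best point in hindsight requires $n\ge4\tau d^3$, and we do not know the optimal rate for that comparator in higher dimension. Second, the regularizer $E_{T,M}$ uses the past losses in full, and we make no claim that it can be computed efficiently. It would be useful to obtain the additive dependence on $\tau$ with one subgradient per round. Third, Theorem 1 and Proposition 2 show that in fixed dimension the cost of dependence changes from multiplicative to additive between two constant values of $s$. We have not located this transition.

## Appendix A: Technical Proofs

**Proof of Lemma 2.** We first treat a fixed pair $w,v\in\mathcal W$ with $\ell=\|w-v\|>6\tau/T$. The function
$$Y(x)=\frac1\ell\Big[F(w;x)+F(v;x)-2F\Big(\frac{w+v}2;x\Big)\Big]$$
takes values in $[0,1]$. By Assumption B its $\Pi$-mean is at least $p=\ell/4\le1/2$. Multiply $Y$ by a constant at most $1$ so that its mean equals $p$, and write $Y_i=Y(x_i)$. Then $\Delta_T(w,v)\ge\ell\sum_{i<T}Y_i$.

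Let $m=\lceil\tau/p\rceil$, so that $\tau\le mp\le3\tau/2$ and $m<T$. Consider a block sum $S=Y_{t+1}+\dots+Y_{t+m}$. By (2),
$$\mathbb E[S\mid\mathcal F_t]\ge mp-\frac{\tau-1}2\ge\frac\tau2.$$
For each $i$ in the block, (2) also bounds the conditional mean, given $\mathcal F_i$, of the sum of the later terms by $mp+(\tau-1)/2\le2\tau-1/2$. Expanding the square and using $Y_i^2\le Y_i$, we obtain
$$\mathbb E[S^2\mid\mathcal F_t]\le4\tau\,\mathbb E[S\mid\mathcal F_t].$$
Since $e^{-a}\le1-a+a^2/2$ for $a\ge0$,
$$\mathbb E\big[e^{-S/(4\tau)}\mid\mathcal F_t\big]\le1-\frac{\mathbb E[S\mid\mathcal F_t]}{8\tau}\le e^{-1/16}.$$

The rounds before $T$ contain $\lfloor(T-1)/m\rfloor\ge T/(2m)\ge Tp/(3\tau)$ disjoint blocks. Iterating the last bound gives
$$\mathbb E\exp\Big(-\frac1{4\tau}\sum_{i<T}Y_i\Big)\le\exp\Big(-\frac{Tp}{48\tau}\Big).$$
Markov's inequality, applied to the event $\sum_{i<T}Y_i\le Tp/24$, now gives
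$$\mathbb P\Big(\Delta_T(w,v)\le\frac{T\ell^2}{96}\Big)\le\exp\Big(-\frac{T\ell}{384\tau}\Big).\tag{11}$$

Next fix $r\in(12\tau/T,2]$, and take an $\epsilon$-net of $\mathcal W$ with $\epsilon=r^2/3072$ and at most $(1+4/\epsilon)^d$ points. Suppose the event in (11) fails for every pair of net points at distance at least $r/2$. Any pair $w,v$ at distance $\ell>r$ has nearest net points at distance at least $\ell/2$. Passing to these points changes $\Delta_T$ by at most $4T\epsilon$, so
$$\Delta_T(w,v)\ge\frac{T\ell^2}{384}-4T\epsilon\ge\frac{T\ell^2}{768}.$$
Thus $\rho_T\le r$.

Write $N=T/\tau\ge2$. Since $1/r\le N$, a union bound gives
$$\mathbb P(\rho_T>r)\le\exp\big(Cd\log N-Nr/768\big)$$
for a universal constant $C$. This also holds for $r>2$, where the probability is zero. Integrating the tail yields $\mathbb E\rho_T^2\lesssim(d\log N)^2/N^2\lesssim d^2N^{-5/3}$, which is the claim. ∎

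**Proof of Lemma 4.** Write $N_j(w)=\|(w-\theta^j)_{V_j}\|$. If $J=1$, take $h=N_1^2/2$. Then $\bar h(w)=\|w-\theta\|^2/8$, and all three properties hold.

Let $J\ge2$, so that $d\ge64^J$. Call a mask *admissible* if $|V_j|\le3r_j^2d$ for all $j$. Put
$$h_j(w)=\sqrt{N_j(w)^2+r_j^4}-3r_j^2.$$
Define $h=\max_jh_j+2r_J^2$ for admissible masks, and $h=0$ otherwise. Taking a maximum lets all $J$ scales share one Lipschitz constant.

Property 1, convexity and the Lipschitz bound are immediate. We have $h_J\ge-2r_J^2$, with equality at $\theta$. For $j<J$, admissibility gives $N_j(\theta)^2\le3r_j^4$, so $h_j(\theta)\le-r_j^2\le-4r_J^2$. This proves property 2.

For property 3, fix $w$ in the interior of $\mathcal W$. Call a mask *typical* if, for every $j$,
$$|V_j|\le2r_j^2d\qquad\text{and}\qquad\big|N_j(w)-r_j\|w-\theta^j\|\big|\le r_J^2.$$
The variable $N_j(w)^2$ is a sum of independent terms in $[0,1/d]$, with mean $\nu^2$, where $\nu=r_j\|w-\theta^j\|$. Its variance is at most $\nu^2/d$. Since $\nu|N_j-\nu|\le|N_j^2-\nu^2|$, and $N_j=0$ when $\nu=0$, we get $\mathbb E(N_j(w)-\nu)^2\le1/d$. By Chebyshev's inequality, a mask fails to be typical with probability at most $J(4^J+16^J)/d\le1/2$.

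Let $j^*$ be the least index maximizing $h_j(w)$, and let $D=\|w-\theta\|$. For a typical mask $|N_j(w)-r_jD|\le2r_j^2$, and hence
$$r_jD-5r_j^2\le h_j(w)\le r_jD.$$
If $j^*=j>1$, comparison with level $j-1$ gives $r_jD\ge2r_jD-20r_j^2$, so $D\le20r_j$. The same bound holds if $j^*=j=1$, because $D\le1$. Thus a typical mask with $j^*=j$ has $N_j(w)\le22r_j^2$.

Let $\mathcal A_j$ be the set of admissible masks with $j^*=j$ and $N_j(w)\le23r_j^2$. These sets are disjoint. Take a typical mask with $j^*=j$ and add any coordinate $i$ to $V_j$. The mask remains admissible, since $r_j^2d\ge1$. The value $N_j(w)$ grows by at most $d^{-1/2}\le r_j^2$. The value $h_j(w)$ does not decrease, and the other levels are unchanged. The new mask therefore lies in $\mathcal A_j$. By independence of the entries of the mask,
$$\mathbb P(\mathcal A_j,\ i\in V_j)\ge r_j^2\ \mathbb P(\text{typical},\ j^*=j).\tag{12}$$

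On $\mathcal A_j$, the smooth function $h_j+2r_J^2$ lies below $h$ and touches it at $w$. Its second derivative at $w$ in a direction $v$ is at least
$$\frac{r_j^4\,\|v_{V_j}\|^2}{(N_j(w)^2+r_j^4)^{3/2}}\ge\frac{\|v_{V_j}\|^2}{24^3r_j^2}.$$
There are finitely many masks, and those outside $\bigcup_j\mathcal A_j$ contribute nonnegative second differences. Using (12), we obtain
$$\liminf_{\epsilon\to0}\frac{\bar h(w+\epsilon v)+\bar h(w-\epsilon v)-2\bar h(w)}{\epsilon^2}\ge\frac1d\sum_{i=1}^dv_i^2\sum_{j=1}^J\frac{\mathbb P(\mathcal A_j,\ i\in V_j)}{24^3r_j^2}\ge\lambda_0\|v\|^2.$$
By Schwarz's criterion, a continuous function on an open interval is convex if its lower second symmetric derivative is nonnegative everywhere. So $\bar h-\frac{\lambda_0}2\|\cdot\|^2$ is convex on the interior of $\mathcal W$, and by continuity on all of $\mathcal W$. ∎
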